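# Two Stored Feature Orders Suffice for Coordinate Descent on L2-loss Linear Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinate descent for linear support vector machines (SVM) is usually run with a new random order of features at each pass. Reusing one order allows sequential access to the data, but can multiply the number of passes by the square of the number of features. In this paper, we show that two orders are enough. If two random orders are drawn once and then used alternately, the method globally attains the rate of independent sampling up to a polylogarithmic factor. The objective function need not be quadratic, and sub-problems need not be solved exactly. With high probability, the same pair works simultaneously for all initial points, labels, instance weights, penalty parameters and smooth convex losses. We also show that a logarithmic factor is unavoidable, and that the simultaneous guarantee fails by a polynomial factor if only one of the two orders is random.

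**Keywords:** linear support vector machines, coordinate descent, random permutation

## 1. Introduction

Linear SVM learns a vector $w\in R^n$ from instances $x_j\in R^n$ with labels $y_j=\pm1$, $j=1,\dots,l$. We allow a weight for each instance and consider
$$\min_w\ f(w)=\frac12w^Tw+\sum_{j=1}^l C_j\,\xi_j(x_j^Tw),\qquad 0\le C_j\le C. \tag{1}$$
L2-SVM uses $\xi_j(t)=\max(1-y_jt,0)^2$. Our upper bounds require only that each $\xi_j$ is convex with a 2-Lipschitz derivative, so they also cover logistic regression.

Chang et al. (2008) solve L2-SVM by coordinate descent, with one Newton step and a line search for each variable. Their Section 6.1 reports a conflict. Drawing a new order at each outer iteration saves many iterations, but harms data locality: on the set news20, an iteration becomes five times more expensive. Shuffling the features once permits sequential access, but does not give the same savings. This suggests a question: *how many stored orders are needed to obtain the benefit of reshuffling?*

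One order is not enough. Sun and Ye (2021) give a quadratic problem on which every fixed order is $\Omega(n^2)$ times slower than independent sampling. Xiao et al. (2019) prove the same for an order alternated with its reverse. In contrast, Li and Sun (2026) show that fresh permutations match independent sampling. Their argument needs each permutation to be independent of the current point, and this property is lost once a permutation is reused. L2-SVM adds another difficulty. Its generalized Hessian changes during a pass, and the changes themselves depend on the orders.

We prove that, up to logarithmic factors, the answer is two.

1. Two independent random orders, used alternately, reduce the optimality gap by a factor $\varepsilon$ in $O(H\log^5(n/\delta)\log(1/\varepsilon))$ outer iterations with probability $1-\delta$. Here $H$ is defined in (2), and the line search constant is proportional to $H$. The corresponding bound for independent sampling is $O(H\log(1/\varepsilon))$.
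2. Whether a pair of orders has this guarantee depends only on the data matrix. Everything else in (1) may be chosen after the orders are known. For this property, it is necessary to shuffle both orders.

Section 2 gives the algorithm and the main theorems. Section 3 discusses storage and stopping. Section 4 compares earlier results, and Section 5 presents lower bounds. Section 6 concludes.

**Notation** The matrix $X\ne0$ has rows $x_j^T$, entries $x_{ji}$, and #nz nonzero values. We set $P=\max_{j,i}|x_{ji}|$ and
$$H_i=1+2C\sum_{j=1}^l x_{ji}^2,\qquad H=\max_iH_i\le1+2CP^2l. \tag{2}$$
The minimizer of (1) is $w^*$, the $i$th unit vector is $e_i$, and $\|\cdot\|$ is the 2-norm. For $\delta\in(0,1)$, let
$$K=\lceil\log_2(4n^2)\rceil,\qquad \Lambda=\log(48n^3/\delta),\qquad \Gamma=K^3\Lambda^2=O(\log^5(n/\delta)).$$

## 2. Solving Linear SVM via Two Stored Orders

To update $w_i$, we use the rule of Chang et al. (2008). The Newton direction is
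$$d=-\frac{\nabla_if(w)}{1+2\sum_{j:\,y_jx_j^Tw<1}C_jx_{ji}^2}. \tag{3}$$
For other losses, the denominator may be any number in $[1,H]$. A step $z$ is accepted if
$$f(w+ze_i)-f(w)\le-\sigma z^2. \tag{4}$$
They take $\sigma<1/2$, while we allow any $\sigma\in(0,H/2]$.

**Algorithm 1** Coordinate descent with two stored orders

1. Choose $w^0$, $\beta\in(0,1)$, $\sigma\in(0,H/2]$, and two orders $\pi_1,\pi_2$ of the features.
2. For $k=0,1,\dots$ (outer iterations)
   - (a) Set $w=w^k$. Use $\pi_1$ if $k$ is even and $\pi_2$ otherwise.
   - (b) For each $i$ in this order, compute $d$ by (3), take the first $z\in\{d,\beta d,\beta^2d,\dots\}$ satisfying (4), and add $ze_i$ to $w$.
   - (c) Set $w^{k+1}=w$.

A fixed order can be slow because each partial derivative may be small at the moment it is examined, although the gradient is large throughout the pass. Our first theorem rules this out for two random orders. It does not depend on how the steps are selected.

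Let $i_1,\dots,i_{2n}$ be the list $\pi_1$ followed by $\pi_2$. A *double pass* is any sequence
$$v^k=v^{k-1}+z_ke_{i_k},\qquad k=1,\dots,2n,$$
with arbitrary $v^0\in R^n$ and $z_k\in R$. For a differentiable function $F$, define
$$G=\sum_{k=1}^{2n}\bigl(\nabla_{i_k}F(v^{k-1})\bigr)^2,\qquad Z=\sum_{k=1}^{2n}z_k^2. \tag{5}$$

**Theorem 1** *Let $A$ be a matrix with $n$ columns, each of norm at most one. Let $\pi_1,\pi_2$ be independent uniformly random orders. With probability at least $1-\delta$, the following holds. For every convex function $h$ with a 1-Lipschitz gradient, and for every double pass, $F(w)=h(Aw)$ satisfies*
$$\min_{0\le k\le2n}\|\nabla F(v^k)\|^2\le22\,G+374\,\Gamma Z. \tag{6}$$

We prove this in Appendix A.1. The idea is that each partial derivative is observed at two unrelated times. If the gradient varied greatly during the double pass, many of these pairs of observations would differ. Small observations therefore force the gradient to be nearly constant, and hence small.

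Since the path of the gradient depends on the orders, this sampling argument must hold for all paths at once. We obtain such a statement with an error term that measures the roughness of the path. Convexity then bounds the roughness in terms of the steps.

**Theorem 2** *Fix $X$, and let $\pi_1,\pi_2$ be independent uniformly random orders. With probability at least $1-\delta$, the following holds simultaneously for all $C$, $C_j$, $\xi_j$, $w^0$, $\beta$ and $\sigma$. For every even $k$, Algorithm 1 satisfies*
$$f(w^{k+2})-f(w^*)\le\Bigl(1+\frac{\sigma\beta^2}{759\,\Gamma H^2}\Bigr)^{-1}\bigl(f(w^k)-f(w^*)\bigr). \tag{7}$$

The proof is given in Appendix A.2. If $\beta$ is fixed and $\sigma$ is a fixed fraction of $H$, the gap decreases by a factor $\varepsilon$ within
$$O\bigl(H\log^5(n/\delta)\log(1/\varepsilon)\bigr) \tag{8}$$
outer iterations. With the original choice $\sigma=0.01$, the factor $H$ becomes $H^2$. The failure probability is paid only once, regardless of the number of iterations or problems.

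## 3. Implementation Issues

### 3.1 Data Representation

We keep two copies of $X$ in column format, arranged according to $\pi_1$ and $\pi_2$. Each outer iteration reads one copy from beginning to end. The storage for $X$ doubles, while the arithmetic for each update is unchanged.

The copies can be reused. Parameter selection changes $C$, one-against-the-rest training changes the labels, and cross validation sets some $C_j$ to zero. Theorem 2 covers all these problems, even when each is chosen using the results of earlier runs.

### 3.2 Stopping Conditions

Chang et al. (2008, Section 5.3) suggest stopping when the partial derivatives seen during a pass are small. Two random orders turn this suggestion into a certificate. Compute $G$ and $Z$ in (5) for $f$ over outer iterations $k$ and $k+1$, where $k$ is even. Appendix A.2 shows that, on the event of Theorem 2,
$$f(w^{k+2})-f(w^*)\le11\,G+748\,\Gamma H^2Z. \tag{9}$$
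No additional access to the data is needed.

## 4. Related Methods

### 4.1 Fixed Orders

Chang et al. (2008) prove an $O(nC^3P^6(\#\mathrm{nz})^3\log(1/\varepsilon))$ iteration bound for any sequence of permutations. Beck and Tetruashvili (2013) analyze cyclic methods for general smooth convex functions. Such analyses do not use any relation between successive orders. By the example of Sun and Ye (2021), they cannot give a bound better than $\Omega(Hn^2\log(1/\varepsilon))$ in terms of $H$ and $n$.

Oswald and Zhou (2017) study a single reordering for quadratics. If the Hessian has unit diagonal, they show that some order needs $O(\lambda_{\max}^2\lambda_{\min}^{-1}\log(1/\varepsilon))$ passes. Here $\lambda_{\max}$ can be close to $n$. No largest eigenvalue appears in (8).

### 4.2 Fresh Random Orders

With steps $-\nabla_if/H_i$, independent sampling needs $O(H\log(1/\varepsilon))$ passes to reduce the expected gap by a factor $\varepsilon$ (Nesterov, 2012; Richtárik and Takáč, 2014). Lee and Wright (2019) show that fresh permutations repair the example of Sun and Ye. Li and Sun (2026) prove that they match the bound for independent sampling on all smooth strongly convex functions.

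These results draw new randomness throughout the run and bound an expectation for a given problem and initial point. Theorem 2 pays the factor $\Gamma$, but draws only two permutations and gives a contraction from every point.

### 4.3 Techniques

Our proof uses the matrix Chernoff method as presented by Tropp (2012). Sampling a quadratic form up to an additive regularizer is familiar from ridge leverage scores (Alaoui and Mahoney, 2015); we apply it to a space of paths. Bounding a path by its dyadic pieces is the classical Rademacher–Menshov device. Oswald (1994) obtains a related logarithmic bound for triangular truncation in his study of SOR.

## 5. Examples and Analysis

In this section, we examine which parts of Theorem 2 can be improved. All examples are L2-SVM problems with *paired instances*: each listed vector $x$ occurs twice, with labels $+1$ and $-1$ and a common weight $C_x$. Then $w^*=0$, and near the origin
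$$f(w)=f(0)+\frac12w^TQw,\qquad Q=I+4\sum_xC_xxx^T. \tag{10}$$
If $w^0$ is in a sufficiently small level set, the direction (3) exactly minimizes $f$ along coordinate $i$. It is accepted whenever $\sigma\le Q_{ii}/2$.

### 5.1 The Number of Orders and the Logarithmic Factor

Take disjoint blocks of $r$ features, and list the indicator vector of each block with weight $C\ge1/4$. Then $H=1+4C$. On each block, $Q/H$ is the matrix of Sun and Ye (2021). The next theorem is a version of their calculation.

**Theorem 3** *Suppose that $r\ge20$ and that $\pi_1,\pi_2$ rank the features of some block identically. For every $k$, there is $w^0\neq w^*$ such that*
$$f(w^k)-f(w^*)\ge\Bigl(1-\frac{300}{Hr^2}\Bigr)^k\bigl(f(w^0)-f(w^*)\bigr).$$

See Appendix A.3 for the proof. There are three consequences.

First, taking $\pi_1=\pi_2$ and $r=n$ recovers the $\Omega(Hn^2)$ bound for one order.

Second, take $r=\lfloor\log n/(2\log\log n)\rfloor$ and $\lfloor n/r\rfloor$ blocks. Two random orders agree on each block independently with probability $1/r!\ge n^{-1/2}$. They thus agree on some block with probability tending to one. The logarithmic factor in (8) must therefore be at least of order $(\log n/\log\log n)^2$.

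Third, $X$ must be fixed before the orders are drawn. With probability tending to one, a random permutation has an increasing subsequence of length at least $\sqrt n$ (Hammersley, 1972). Hence two random orders agree on that many features, and a block placed there needs $\Omega(Hn)$ iterations.

### 5.2 Shuffling Only One Copy

To save one shuffle, we might keep the data in their given order and add a single shuffled copy. The guarantee of Theorem 2 then fails.

**Theorem 4** *For infinitely many $n$, there are a labeled data set with $n$ features and an order $\pi_1$ with the following properties. For $C=1/4$, we have $H\le5$. If $\pi_2$ is uniformly random, then with probability at least $1/2$ there are weights $C_j\in[0,C]$ and a point $w^0$ for which Algorithm 1, with any $\sigma\le1/2$, needs $\Omega(n^{2/15})$ outer iterations to halve the gap.*

The proof is in Appendix A.4. The weights depend on $\pi_2$, as Theorem 2 permits. On the same data, with fixed $\sigma$ and $\beta$, two random orders halve the gap in $O(\log^5n)$ iterations for all weights with high probability.

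## 6. Discussion and Conclusions

### 6.1 Other Objective Functions

Theorem 1 does not require $h$ to be a sum over instances. Suppose that $F(w)=h(Aw)$ is $\mu$-strongly convex, and take steps $z=-\nabla_iF$. Then $Z=G$, and a double pass decreases $F$ by at least $G/2$. By (6), monotonicity and strong convexity, the remaining gap is at most $396\,\Gamma G/(2\mu)$. Every double pass therefore multiplies the gap by at most
$$\Bigl(1+\frac{\mu}{396\,\Gamma}\Bigr)^{-1}.$$
For fixed $C$, this applies to (1) in the variables $\sqrt{H_i}\,w_i$. It matches the diagonally scaled bounds of Nesterov (2012) and Li and Sun (2026), with the same steps $-\nabla_if/H_i$, up to $O(\Gamma)$.

### 6.2 Conclusions

Two stored random orders remove the polynomial penalty of cyclic coordinate descent for linear classifiers with smooth convex losses. The exponent of the logarithm lies between two and five, and we have not determined it. We also do not know whether the factor $H^2$ is necessary for constant $\sigma$. Our constants are too large to predict running times, and we report no experiments.

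## Appendix A. Proofs

We begin with two tools. Inequalities between quadratic forms are understood to hold at every vector.

**Lemma 5** *Let $R$ be a positive definite quadratic form on a space of dimension $D$. Let $Y$ be a sum of independent random quadratic forms $Y_i$ with $0\le Y_i\le bR$. Each of*
$$Y\le2\,\mathbb EY+b\Lambda R,\qquad \mathbb EY\le2Y+2b\Lambda R$$
*fails with probability at most $De^{-\Lambda}$.*

**Proof** Choose a basis in which $bR$ is the identity matrix. For real $\theta$, convexity gives $e^{\theta Y_i}\preceq I+(e^\theta-1)Y_i$. Hence $\log\mathbb Ee^{\theta Y_i}\preceq(e^\theta-1)\mathbb EY_i$. Independent symmetric random matrices $M_i$ satisfy
$$\mathbb E\operatorname{tr}\exp\Bigl(\sum_iM_i\Bigr)\le\operatorname{tr}\exp\Bigl(\sum_i\log\mathbb Ee^{M_i}\Bigr)$$
(Tropp, 2012, Lemma 3.4). Including one deterministic summand, we obtain
$$\mathbb E\operatorname{tr}\exp\bigl(\theta Y-(e^\theta-1)\mathbb EY\bigr)\le D.$$
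By Markov's inequality, $\theta Y-(e^\theta-1)\mathbb EY\preceq\Lambda I$ except with probability $De^{-\Lambda}$. Take $\theta=\pm1$, and use $e-1\le2$ and $1-e^{-1}\ge1/2$. ■

Let $T=2^K$, so that $4n^2\le T<8n^2$. Below, $J$ and $J'$ range over the dyadic subintervals of $\{1,\dots,T\}$ having at least two points. Each time $\tau$ lies in exactly $K$ of them. Let $\psi_J$ be $-1$ on the left half of $J$, $+1$ on its right half, and zero elsewhere. For a vector-valued function $q$ on $\{1,\dots,T\}$, define its Haar coefficients and its roughness by
$$q_J=\frac1{|J|}\sum_\tau\psi_J(\tau)q(\tau),\qquad R(q)=\sum_J\|q_J\|^2.$$
The functions $\psi_J$ with $J\subseteq J'$ form an orthogonal basis of the mean-zero functions on $J'$. Therefore, for any $q$ and $r$,
$$\frac1{2|J'|}\sum_{\tau,\tau'\in J'}(q(\tau)-q(\tau'))^T(r(\tau)-r(\tau'))=\sum_{J\subseteq J'}|J|\,q_J^Tr_J. \tag{11}$$
If $q$ has mean zero, then $q(\tau)=\sum_{J\ni\tau}\psi_J(\tau)q_J$, so
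$$\|q(\tau)\|^2\le K\,R(q). \tag{12}$$

**Lemma 6** *If $\|q(\tau)-q(\tau')\|^2\le(q(\tau)-q(\tau'))^T(r(\tau)-r(\tau'))$ for all $\tau,\tau'$, then*
$$R(q)\le2\sum_J|q_J^Tr_J|.$$

**Proof** Sum the assumption over $\tau,\tau'\in J'$ and apply (11) to both sides. Keeping only the term $J=J'$ on the left gives
$$\|q_{J'}\|^2\le\sum_{J\subseteq J'}\frac{|J|}{|J'|}\,|q_J^Tr_J|.$$
Now sum over $J'$ and use $\sum_{J'\supseteq J}|J|/|J'|\le2$. ■

### A.1 Proof of Theorem 1

**Proof** Assume $A\ne0$, and denote its columns by $a_1,\dots,a_n$.

*Step 1: random times.* For each $i$, draw $s_i$ uniformly from $\{1,\dots,T/2\}$ and $t_i$ uniformly from $\{T/2+1,\dots,T\}$, all independently. Some two times coincide with probability at most $2n(n-1)/T\le1/2$. Conditional on no ties, sorting the $s_i$ and the $t_i$ gives two independent uniform orders.

*Step 2: inequalities for all paths.* Consider the space of mean-zero functions $q$ from $\{1,\dots,T\}$ to the range of $A$. Its dimension is less than $8n^3$, and $R$ is positive definite on it. Define the deterministic form
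$$V(q)=\frac1T\sum_\tau\|A^Tq(\tau)\|^2=\sum_J\frac{|J|}T\|A^Tq_J\|^2$$
and three random forms
$$\begin{aligned}
U(q)&=\sum_i\bigl[(a_i^Tq(s_i))^2+(a_i^Tq(t_i))^2\bigr],\\
W(q)&=\sum_i\Bigl[\sum_{J\ni s_i}(a_i^Tq_J)^2+\sum_{J\ni t_i}(a_i^Tq_J)^2\Bigr],\\
\Delta(q)&=\sum_i\bigl(a_i^Tq(t_i)-a_i^Tq(s_i)\bigr)^2.
\end{aligned}$$
Each is a sum of $n$ independent nonnegative forms. By (12) and $\|a_i\|\le1$, their summands are at most $2KR$, $2R$ and $4KR$, respectively.

Since $\Pr(s_i=\tau)+\Pr(t_i=\tau)=2/T$, we have $\mathbb EU=\mathbb EW=2V$. The variables $a_i^Tq(s_i)$ and $a_i^Tq(t_i)$ are independent, and their means are opposite because $q$ has mean zero. Their product thus has nonpositive expectation, and $\mathbb E\Delta\ge\mathbb EU=2V$.

Lemma 5 now gives
$$V\le\Delta+4K\Lambda R,\qquad U\le4V+2K\Lambda R,\qquad W\le4V+2\Lambda R, \tag{13}$$
except with probability $24n^3e^{-\Lambda}=\delta/2$. Conditional on no ties, the failure probability is at most $\delta$. Hence at least a fraction $1-\delta$ of all pairs of orders arise from distinct times satisfying (13).

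Fix such times. The rest of the proof is deterministic and applies to any $h$ and any double pass.

*Step 3: the path of the gradient.* Let $\tau_1<\dots<\tau_{2n}$ be the sorted times, so that $\tau_k$ belongs to feature $i_k$. Put
$$v(\tau)=v^0+\sum_{k:\,\tau_k<\tau}z_ke_{i_k},\qquad r(\tau)=Av(\tau).$$
Let $p(\tau)$ be the orthogonal projection of $\nabla h(r(\tau))$ onto the range of $A$. Let $\bar p$ be its mean, and set $q=p-\bar p$. From now on, all forms are evaluated at this $q$.

We have $\nabla F(v(\tau))=A^Tp(\tau)$ and $v(\tau_k)=v^{k-1}$. Consequently,
$$G=\sum_i\bigl[(a_i^Tp(s_i))^2+(a_i^Tp(t_i))^2\bigr].$$
The mean $\bar p$ cancels in $\Delta$. Also, $a_i^T\bar p=a_i^Tp(\tau)-a_i^Tq(\tau)$ at both $\tau=s_i$ and $\tau=t_i$. Using $(x-y)^2\le2x^2+2y^2$ in each case gives
$$\Delta\le2G,\qquad\|A^T\bar p\|^2\le G+U. \tag{14}$$

*Step 4: roughness.* A convex function with a 1-Lipschitz gradient satisfies
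$$\|\nabla h(r)-\nabla h(r')\|^2\le(\nabla h(r)-\nabla h(r'))^T(r-r')$$
(Nesterov, 2004, Theorem 2.1.5). For $r,r'$ in the range of $A$, projecting the gradients does not increase the left side and does not change the right side. Thus Lemma 6 applies to $q$ and $r$.

The indicator function of $\{\tau>\tau_k\}$ has Haar coefficient zero on $J$ if $\tau_k\notin J$. Otherwise the coefficient lies in $[0,1/2]$. By Lemma 6 and the Cauchy–Schwarz inequality,
$$R\le\sum_k\sum_{J\ni\tau_k}|z_k|\,|a_{i_k}^Tq_J|\le\sqrt{KZW}. \tag{15}$$

*Step 5: combining the estimates.* Let $S=K\Lambda R$. From (13), (14) and $K\ge2$,
$$V\le2G+4S,\qquad W\le4V+S\le8G+17S.$$
Then (15) gives $S^2\le\Gamma Z(8G+17S)$. If $S>17\Gamma Z$, dividing by $S$ yields $S\le17\Gamma Z+8G/17$. In every case, $S\le17\Gamma Z+G/2$. It follows that
$$V\le4G+68\,\Gamma Z,\qquad U\le4V+2S\le17G+306\,\Gamma Z.$$
Finally, by (14),
$$\frac1T\sum_\tau\|\nabla F(v(\tau))\|^2=\|A^T\bar p\|^2+V\le G+U+V\le22G+374\,\Gamma Z.$$
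Each $v(\tau)$ is one of $v^0,\dots,v^{2n}$, so (6) follows. ■

### A.2 Proof of Theorem 2 (Convergence of Algorithm 1)

**Proof** Let $\kappa$ be the largest column norm of $X$, so that $H=1+2C\kappa^2$. Apply Theorem 1 to
$$A=\frac1{\sqrt2}\begin{bmatrix}I\\X/\kappa\end{bmatrix},$$
which depends only on $X$. For any choice of the other quantities in (1), we have $f(w)/(2H)=h(Aw)$, where
$$h(u,v)=\frac1{2H}\Bigl(\|u\|^2+\sum_jC_j\xi_j(\sqrt2\,\kappa v_j)\Bigr).$$
This function is convex. Its gradient has Lipschitz constant at most $\max(1,2C\kappa^2)/H\le1$.

Consider the double pass from $w^k$ to $w^{k+2}$, with $G$ computed for $f$. By (6), one of its points $v$ satisfies
$$\|\nabla f(v)\|^2\le22G+1496\,\Gamma H^2Z.$$
Since $f$ is 1-strongly convex, $f(v)-f(w^*)\le\|\nabla f(v)\|^2/2$. Together with $f(w^{k+2})\le f(v)$, this proves (9).

Next consider one update, and write $g=\nabla_if(w)$. We have
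$$f(w+ze_i)-f(w)\le gz+Hz^2/2.$$
As $\sigma\le H/2$, every step in the direction of $-g$ with $|z|\le|g|/H$ satisfies (4). The first trial has $|d|\ge|g|/H$. Hence the line search terminates with $|z|\ge\beta|g|/H$, and so $G\le H^2Z/\beta^2$.

Summing (4) gives $\sigma Z\le f(w^k)-f(w^{k+2})$. Substituting both bounds in (9),
$$f(w^{k+2})-f(w^*)\le\frac{759\,\Gamma H^2}{\sigma\beta^2}\bigl(f(w^k)-f(w^{k+2})\bigr).$$
Rearranging gives (7). ■

### A.3 Proof of Theorem 3

**Proof** Take $w^0$ near the origin and supported on the given block. All other variables remain zero. Let $c=1-1/H\ge1/2$. An update sets a variable of the block to $-c$ times the sum of the other $r-1$ variables. This rule is linear, and we extend it to complex vectors.

If $q^{r-1}+c(1+q+\dots+q^{r-2})=0$, then one pass multiplies $v=(q,q^2,\dots,q^r)$ by $q^r$. For $q\notin\{0,1\}$, this equation is equivalent to
$$q^{-r}=1+\gamma(1-q^{-1}),\qquad\gamma=(1-c)/c\le1. \tag{16}$$

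On the disc $|\zeta|\le7/r\le0.35$, we have $|1-e^{-\zeta}|\le1.2|\zeta|<1/2$. Since $2\pi+\log2<7$, the continuous map
$$\zeta\mapsto\frac{2\pi\mathrm i-\operatorname{Log}\bigl(1+\gamma(1-e^{-\zeta})\bigr)}r$$
takes the disc into itself. By Brouwer's theorem it has a fixed point, which cannot be zero. Then $q=e^\zeta\ne1$ solves (16), and $|1-q^{-1}|\le8.4/r$.

A pass never increases $v^*Qv$, so $|q|\le1$. This implies $2\operatorname{Re}(1-q^{-1})\le|1-q^{-1}|^2$. Using $\gamma+\gamma^2\le4/H$ in (16), we obtain
$$|q|^{-2r}\le1+(\gamma+\gamma^2)|1-q^{-1}|^2\le1+\frac{300}{Hr^2}.$$

After $k$ passes, $v^*Qv$ is multiplied by $|q|^{2rk}\ge(1-300/(Hr^2))^k$. This value is the sum of the quadratic forms of the real and imaginary parts of $v$. Hence one nonzero part has at least this ratio, and we take a small multiple of it as $w^0$. ■

### A.4 Proof of Theorem 4

**Proof** We construct a point that is almost fixed by each of the two passes. Let $\rho$ be a positive integer, and set
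$$N=256\rho^{14},\qquad M=N\rho^2,\qquad\eta=1/(4\rho^4).$$

*Step 1: the data.* The features consist of a set $\mathcal S$ of size $\rho^2$, a set $\mathcal B=\{1,\dots,N\}$, and two sets $\mathcal O_i,\mathcal T_i$ of size $M$ for each $i\in\mathcal B$. Thus $n=\Theta(\rho^{30})$. The order $\pi_1$ is
$$\mathcal S,\ \mathcal O_1,\ \mathcal T_1,\ 1,\ \mathcal O_2,\ \mathcal T_2,\ 2,\ \dots,\ \mathcal O_N,\ \mathcal T_N,\ N.$$

Let $u_0,\dots,u_N$ be an orthonormal basis of $R^{N+1}$. We assign a unit vector $c_j$ to each feature $j\notin\mathcal B$. On $\mathcal S$, put $c_j=u_0$. On $\mathcal O_i$, put $c_j=u_i$. For $\mathcal T_i$, divide the quarter circle from $\rho u_{i-1}$ to $\rho u_i$ into $M$ equal arcs, and use the directions of the successive chords. Their common length is $\ell\le\pi\rho/(2M)$.

For $0\le i\le N$, let $b_i\in R^n$ have entry $c_j^Tu_i$ at $j\notin\mathcal B$ and zero on $\mathcal B$. Let $b$ be $\eta$ times the indicator vector of $\mathcal B$. We use paired instances with the following vectors and weights:

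| Vector | Weight |
|---|---|
| $b_0$ | $1/4$ |
| $b_i\pm e_i$, for $i\in\mathcal B$ | $(1\pm\alpha_i)/8$ |
| $b\pm e_j$, for $j\in\mathcal S$ | $(1\pm\alpha_j)/8$ |

The numbers $\alpha_i,\alpha_j\in[-1,1]$ will be chosen later. The matrix $X$ does not depend on them. Its squared column norms are at most 8, so $H\le5$.

In (10), we have $2\le Q_{ii}\le3$. The block of $Q$ on $\mathcal B$ is $2I+\rho^2\eta^2\mathbf1\mathbf1^T$. For distinct $j,j'\notin\mathcal B$ and for $i\in\mathcal B$,
$$Q_{jj'}=c_j^Tc_{j'},\qquad Q_{ij}=\begin{cases}\eta\alpha_j&\text{if }j\in\mathcal S,\\ \alpha_ic_j^Tu_i&\text{otherwise.}\end{cases}$$

*Step 2: a bound on one pass.* Let $D$ be the diagonal part of $Q$. For $a=1,2$, let $L_a$ retain the entry $Q_{jj'}$ when $j'$ precedes $j$ in $\pi_a$, and be zero elsewhere. From a point with gradient $g$, a pass in order $\pi_a$ makes the displacement $s_a=-(D+L_a)^{-1}g$.

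The symmetric part of $D+L_a$ is $(D+Q)/2\succeq I$, so $\|(D+L_a)^{-1}\|\le1$. For any vector $d$, write $g=(D+L_a)d+(g-L_ad)-Dd$. Then
$$\|s_a\|\le4\|d\|+\|g-L_ad\|. \tag{17}$$
We will find one large $g$ for which the right side is small for both orders.

*Step 3: the random order and the weights.* Let $\nu(j)$ be the number of features of $\mathcal B$ preceding $j$ in $\pi_2$. For $j\in\mathcal S$, it is uniform on $\{0,\dots,N\}$. With probability at least $3/4$, therefore,
$$\nu(j)\ge N/(4\rho^2)\quad\text{for all }j\in\mathcal S. \tag{18}$$

Call a pair $(i,j)$ with $i\in\mathcal B$ and $j\notin\mathcal B$ *exposed* if $c_j^Tu_i\ne0$, $i$ precedes $j$ in $\pi_2$, and no feature of $\mathcal O_i$ lies strictly between them. For each $i$, at most one $j\in\mathcal O_i$ gives an exposed pair. There are at most $2M$ other candidates, and each is exposed with probability $1/(M+2)$. The expected number of exposed pairs is thus at most $3N$.

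By Markov's inequality and a union bound, with probability at least $1/2$, (18) holds and there are at most $12N$ exposed pairs. Fix such a $\pi_2$.

Define $g_j=(p-1)/\rho$ if $j$ is the $p$th feature of $\mathcal S$ in $\pi_1$. Define $g_i=\rho\nu(i)/N$ for $i\in\mathcal B$, and let $g$ be zero elsewhere. All entries lie in $[0,\rho]$. Choose
$$\alpha_j=\frac{g_j\sqrt N}{\eta\,\nu(j)}\quad(j\in\mathcal S),\qquad
\alpha_i=\frac1\rho\Bigl(g_i-\frac\eta\rho\sum_{j\in\mathcal S}\alpha_j\Bigr)\quad(i\in\mathcal B).$$
By (18), $\eta\nu(j)/\sqrt N\ge\rho$. Hence $\alpha_j\in[0,1]$, and then $|\alpha_i|\le1$.

*Step 4: the first order.* Let $d$ equal $1/\rho$ on $\mathcal S$, $\ell$ on every $\mathcal T_i$, and zero elsewhere. Then $\|d\|^2\le1+\pi^2/4\le4$. Along $\pi_1$, the partial sums of $d_jc_j$ move from zero to $\rho u_0$, and then follow the chords through $\rho u_1,\dots,\rho u_N$. Therefore,
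$$(L_1d)_j=\begin{cases}g_j&j\in\mathcal S,\\0&j\in\mathcal O_i,\\-\ell/2&j\in\mathcal T_i,\end{cases}
\qquad(L_1d)_i=\alpha_i\rho+\frac\eta\rho\sum_{j\in\mathcal S}\alpha_j=g_i\quad(i\in\mathcal B).$$
The value on $\mathcal T_i$ holds because the two ends of a chord have equal norm. Thus $\|g-L_1d\|\le1$, and (17) gives $\|s_1\|\le9$.

*Step 5: the second order.* Now let $d_i=1/\sqrt N$ on $\mathcal B$. On the first feature of $\mathcal O_i$ after $i$ in $\pi_2$, if there is one, let $d$ equal $-\alpha_i/\sqrt N$. Set the other entries to zero, so $\|d\|^2\le2$. We have
$$(L_2d)_j=\frac{\eta\alpha_j\nu(j)}{\sqrt N}=g_j\quad(j\in\mathcal S),\qquad
(L_2d)_i=\frac{\rho^2\eta^2\nu(i)}{\sqrt N}=g_i\quad(i\in\mathcal B).$$
For every other $j$, the contribution of a preceding $i\in\mathcal B$ is either zero or canceled by the selected feature of $\mathcal O_i$, unless $(i,j)$ is exposed. Hence
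$$(L_2d)_j=\frac1{\sqrt N}\sum_{i:\,(i,j)\text{ exposed}}\alpha_ic_j^Tu_i.$$
Since $\|c_j\|=1$, the Cauchy–Schwarz inequality gives $\|g-L_2d\|^2\le12$. By (17), $\|s_2\|\le10$.

*Step 6: slow convergence.* Write $\|x\|_Q^2=x^TQx$, and start from $w^0=Q^{-1}g$. Passes on the quadratic are linear, so we may afterwards scale $w^0$ into the region where (10) holds.

Let $x$ be $g$ restricted to $\mathcal B$, with its mean on $\mathcal B$ subtracted. The values $\nu(i)$, $i\in\mathcal B$, are $0,\dots,N-1$, and $x^TQx=2\|x\|^2$. Therefore,
$$\|w^0\|_Q^2=g^TQ^{-1}g\ge\frac{(g^Tx)^2}{x^TQx}=\frac{\rho^2(N^2-1)}{24N}=\Omega(\rho^{16}).$$

On the other hand, $\|g\|=O(\rho^8)$. Since a pass does not increase $f$, we have $g^Ts_a+\|s_a\|_Q^2/2\le0$. It follows that $\|s_a\|_Q^2\le20\|g\|=O(\rho^8)$.

Each pass is thus a linear map that is nonexpansive in $\|\cdot\|_Q$ and moves $w^0$ by $O(\rho^4)$. By the triangle inequality and induction, $\|w^k-w^0\|_Q=O(k\rho^4)$. Halving the gap requires
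$$\|w^k-w^0\|_Q\ge(1-1/\sqrt2)\|w^0\|_Q=\Omega(\rho^8),$$
so $k=\Omega(\rho^4)=\Omega(n^{2/15})$. ■
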